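\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Ising Models in Spectral Norm\\ from Nearly Linearly Many Samples at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

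\begin{document}
\maketitle

\begin{abstract}
Latent Gaussian variables leave their trace in the spectrum of the interaction matrix of an Ising model. For a general model on $d$ binary variables, the known guarantees for estimating this matrix in spectral norm require about $d^2$ samples. We show that nearly linearly many samples suffice, in polynomial time and at every temperature. We assume only that the spectral norm of the matrix and the expected absolute local fields are bounded. From $n\gtrsim d\log^3 d$ samples we obtain spectral norm error $O(\sqrt{d\log d/n})$, which is optimal up to $\sqrt{\log d}$, and entrywise error $O(\sqrt{\log d/n})$. Moreover, every linear functional of the matrix is estimated at the parametric rate, although the number of parameters can be almost $n^2$. The estimator is a support vector machine with exponentially distributed random margins, whose error is symmetric up to an event of negligible probability. The analysis rests on an approximate orthogonality inequality that needs no mixing assumption. As an application, sparse + low-rank Ising models can be decomposed efficiently without an irrepresentability condition.
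\end{abstract}

\section{Introduction}

Among all distributions on $\{-1,1\}^d$ with prescribed first and second moments, the maximum-entropy principle of \citet{Jaynes} selects an Ising model
\[
p(x)\propto\exp\Big(\tfrac12x^\top\Ts x+h^\top x\Big).
\]
The interaction matrix $\Ts$ is symmetric with zero diagonal, and $h\in\R^d$ is the external field. We want to estimate $\Ts$ from $n$ independent samples.

What can be done with an estimate depends on the norm in which it is accurate. The maximum norm $\|\cdot\|_\infty$ reveals strong edges, but it misses collective effects that are spread over many weak interactions. Such effects arise from latent variables. Suppose that $x$ is coupled to an unobserved $w\in\R^l$ through the joint density
\begin{equation}\label{eq:latent}
p(x,w)\propto\exp\Big(\tfrac12x^\top Sx+h^\top x+w^\top Wx-\tfrac12\|w\|_2^2\Big).
\end{equation}
Then $w$ is conditionally Gaussian, and $x$ follows an Ising model whose interactions are the off-diagonal entries of $S+L$, where $L=W^\top W$. The entries of $L$ can be of order $1/d$ while its eigenvalues are of order one. The appropriate loss is therefore the spectral norm $\|\cdot\|$.

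\citet{NG} arrived at this model from a spectral relaxation of the maximum-entropy problem. (They code the variables by $0$ and $1$, which rescales the interactions by a constant.) They proved that a regularized likelihood estimator has spectral norm error of order $\sqrt{d\log d/n}$. Their result requires that $S$ is sparse, that $L$ is incoherent and of low rank, and that the Fisher information satisfies an irrepresentability condition. Their estimator also involves the partition function, which is intractable in general.

For Gaussian observations, no structure is needed to estimate the compound matrix. The inverse sample covariance estimates any well-conditioned precision matrix with spectral norm error $O(\sqrt{d/n})$. Structure is only needed afterwards, for splitting the matrix into its parts. Ising models offer no such formula, and at low temperature they lack concentration of measure.

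Here, we show that the Gaussian picture nevertheless carries over. The rate $\sqrt{d\log d/n}$ is attainable in polynomial time without sparsity, low rank, irrepresentability, or any form of rapid mixing.

\section{Related Work}

\emph{Models of bounded width.} Following \citet{Bresler}, node-wise regression was shown to achieve small entrywise error from $O(\log d)$ samples when the rows of $\Ts$ have bounded $\ell_1$-norm, or \emph{width} \citep{Vuffray,KM,WSD}. For this class, $\tilde O(d^2/\varepsilon^2)$ samples give Frobenius norm error $\varepsilon$ \citep{Dagan,DKY}. To our knowledge, bounding the spectral norm by the Frobenius norm has been the best available guarantee for general matrices in this class.

\medskip\noindent
\emph{Dense models.} \citet{Chatterjee} estimated a single temperature parameter under a spectral norm bound. \citet{GM} and \citet{CK} learned the Sherrington--Kirkpatrick model with polynomially many samples, the latter also at low temperature. \citet{DKY} obtained Frobenius norm error $\varepsilon$ from about $d^2/\varepsilon^2$ samples under a spectral norm bound and a modified log-Sobolev inequality. Generating new samples can be computationally hard beyond high temperature, even when data and parameters are given \citep{RV}. Our estimator never samples from an Ising model.

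\medskip\noindent
\emph{Latent variables.} Sparse + low-rank graphical models go back to \citet{CPW} in the Gaussian case. For binary variables, \citet{Chen} analyzed pseudo-likelihood in fixed dimension. The high-dimensional analysis of \citet{NG} is the closest predecessor of our work.

\medskip\noindent
\emph{Bias reduction.} Logistic regression is substantially biased when the dimension is proportional to the sample size \citep{SC}. Jackknife corrections give parametric rates for $d$ up to about $n^{2/3}$ \citep{Lin}, and orthogonalized moments provide another approach \citep{BJW}. We need to remove the bias almost completely, for $d$ nearly proportional to $n$ and a design that can be far from Gaussian.

\medskip\noindent
\emph{Placement of our work.} Our contribution is a spectral norm guarantee with nearly linear sample size for unstructured Ising models. Several ingredients have precedents. Averaged over the random margins, our loss is a truncated version of the interaction screening loss of \citet{Vuffray}. Balancing labels by randomized selection appears in local case-control sampling \citep{FH}, and deducing unbiasedness from oddness goes back to \citet{Kakwani}. Proposition~\ref{prop:orth} is modeled on Gaussian variance identities \citep{Stein} and on the second-moment bound of \citet{Chatterjee}. We also use the Hubbard--Stratonovich transformation as in \citet{BB}, the small-ball method \citep{Mendelson}, and algorithmic stability \citep{BE}. Measure decompositions were used for curvature bounds by \citet{DKY}.

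\section{Spectral and Entrywise Consistency}

We first explain the difficulty. Then we give the assumptions, the estimator, and the theorem. The proof is outlined in Section~\ref{sec:outline} and carried out in Section~\ref{sec:proof}.

\subsection{From row errors to spectral errors}

The conditional distribution of $x_i$ given the other variables is logistic in the \emph{local field}
\[
m_i(x)=h_i+\sum_j\Ts_{ij}x_j.
\]
One expects a regression to recover each row of $\Ts$ with Euclidean error about $\sqrt{d/n}$. We want almost the same bound for the spectral norm of the whole error matrix, so the $d$ row errors must not line up.

They could line up for two reasons. First, the usual expansion suggests a bias of order $d/n$ in each row. Parallel biases of this size would contribute $d^{3/2}/n$ to the spectral norm. Second, all regressions use the same data, and at low temperature the data have long-range correlations. We remove the bias by a symmetry of the estimator. We then show that conditionally unbiased rows that depend smoothly on the data are approximately orthogonal.

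\subsection{Assumptions}

Let $\beta,B\ge1$ be known numbers, and let $d\ge2$.

\begin{assumption}[Spectrum]\label{a:spec}
We have $\|\Ts\|\le\beta$.
\end{assumption}

The number $\beta$ plays the role of an inverse temperature and can be arbitrarily large.

\begin{assumption}[Local fields]\label{a:field}
We have $\E|m_i(x)|\le B$ for all $i$.
\end{assumption}

An assumption of this kind is unavoidable. A variable with local field $B$ is likely to be constant in the data unless $n\gtrsim e^{2B}$. Its interactions then cannot be told apart from external fields on its neighbors.

Both assumptions hold for all models of bounded width and bounded external fields. With high probability, they also hold for the Sherrington--Kirkpatrick model and for the Hopfield model with up to $d$ patterns, at any fixed temperature. There, $\beta=O(1)$ and $B=O(\sqrt{\log d})$, see Appendix~\ref{app:examples}.

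\subsection{The estimator}\label{sec:estimator}

Fix a node $i$. From a sample $x$ we form the label $y=x_i$ and the vector $z$, which is $x$ with its $i$th entry replaced by $\sqrt d$. Let $\ts$ be the $i$th row of $\Ts$ with its $i$th entry replaced by $h_i/\sqrt d$. With $m=m_i(x)=\ip{\ts,z}$ we have
\[
\Prob(y\mid z)=\frac{e^{ym}}{2\cosh m},\qquad \|z\|_2^2\le2d,\qquad\|\ts\|_2\le2\beta+B,
\]
where the last bound uses $|h_i|\le B+\beta\sqrt d$.

\paragraph{Random margins.}
Let $\psi$ be the smoothed hinge function that vanishes on $(-\infty,0]$ and satisfies $\psi''(s)=(\min\{s,1,6-s\})_+$. Thus $0\le\psi'\le5$, and $\psi''$ is $1$-Lipschitz and equals $1$ on $[1,5]$. Lemma~\ref{lem:ball} provides two numbers $A$ and $\rho$ that depend only on $\beta$ and $B$. Put
\[
\Lambda=A+\log(10^7/\rho),\qquad R=2\beta+B+2.
\]
Given a batch of $N$ samples and a weight function $\omega(z)\in[0,1]$, we draw independent standard exponential variables $t_1,\dots,t_N$ and solve the convex problem
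\begin{equation}\tag{RM}\label{RM}
\hat\theta\in\argmin_{\|\theta\|_2\le R}\ \ell(\theta),\qquad
\ell(\theta)=\sum_{k=1}^N\omega(z_k)\,\psi\big(t_k-\Lambda-y_k\ip{\theta,z_k}\big).
\end{equation}
Ties are broken by a fixed rule. The margins $t_k$ are drawn afresh for each node and each batch.

\paragraph{The three stages.}
Let $T$ be an integer of the order of a large constant times $\log n$.
\begin{enumerate}
\item Split half of the samples into $T$ batches of size $\lfloor n/(2T)\rfloor$. For each node, start with $\omega\equiv1$. On each batch in turn, solve \eqref{RM} and replace $\omega$ by
\begin{equation}\label{eq:update}
\omega^+(z)=\omega(z)\,\mathbf 1\{|\ip{\hat\theta,z}|\le A+1\}.
\end{equation}
Let $\tilde\theta$ be the solution on the last batch.
\item Split the other half into $2T^2$ batches of size $\lfloor n/(4T^2)\rfloor$. On each batch and for each node, solve \eqref{RM} with
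\begin{equation}\label{eq:weight}
\omega=\chi^2,\qquad\chi(z)=\min\big\{1,\ (A+2-|\ip{\tilde\theta,z}|)_+\big\}.
\end{equation}
Stack the $d$ solutions as rows, symmetrize, and set the diagonal to zero. This gives one \emph{batch estimate} per batch.
\item Let $\bar\Theta$ be the average of the batch estimates. Let $\hat\Theta$ be their robust average, as described in Section~\ref{sec:complete}.
\end{enumerate}
The running time is polynomial in $n$ and $d$. We analyze exact minimizers. On the events used in the proof, the objectives are strongly convex near their minimizers, so inverse polynomial accuracy suffices.

\subsection{Consistency theorem}

We write $\ip{M,M'}=\operatorname{tr}(M^\top M')$, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{theorem}[Consistency]\label{thm:main}
Let $\kappa\ge1$, and let Assumptions~\ref{a:spec} and~\ref{a:field} hold. There are $C_1,C_2\le e^{C_0B}$, where $C_0$ depends only on $\beta$ and $\kappa$, such that the following holds whenever
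\[
n\ge C_1\,d\log^3d.
\]
\begin{itemize}
\item[a)] For every matrix $M\in\R^{d\times d}$,
\[
\E\,\ip{M,\bar\Theta-\Ts}^2\le C_2\frac{\|M\|_F^2}{n}.
\]
\item[b)] With probability at least $1-d^{-\kappa}$,
\[
\|\hat\Theta-\Ts\|\le C_2\sqrt{\frac{d\log d}{n}}
\qquad\text{and}\qquad
\|\hat\Theta-\Ts\|_\infty\le C_2\sqrt{\frac{\log d}{n}}.
\]
\end{itemize}
\end{theorem}

For fixed $\beta$ and $B$, part a) is optimal up to a constant, and the spectral bound is optimal up to $\sqrt{\log d}$, see Appendix~\ref{app:examples}. For the Sherrington--Kirkpatrick and Hopfield models, the theorem gives spectral norm error $\varepsilon$ from $d^{1+o(1)}/\varepsilon^2$ samples at every fixed temperature.

Structure can now be exploited by deterministic post-processing. Let $\coh(L)=\max_i\|Pe_i\|_2$, where $P$ projects onto the column space of $L$.

\begin{corollary}[Parametric and algebraic consistency]\label{cor:SL}
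In the setting of Theorem~\ref{thm:main}, put $\eta=C_2\sqrt{d\log d/n}$. Let $\Ts=S^\star+L^\star$ with symmetric summands. Suppose that $S^\star$ has at most $D\ge1$ non-zero entries per row, and that $\coh(L^\star)\le\mu$ for some $d^{-1/2}\le\mu\le1/(26D)$. Suppose also that the non-zero eigenvalues of $L^\star$ have modulus at least $30\eta/\mu$. Then, with probability at least $1-d^{-\kappa}$, every symmetric minimizer $(S,L)$ of
\[
\tfrac12\|\hat\Theta-S-L\|_F^2+13\mu\eta\,\|S\|_1+3\eta\,\|L\|_*
\]
satisfies $\|S-S^\star\|_\infty\le26\mu\eta$, $\|L-L^\star\|\le5\eta$, and $\rank L=\rank L^\star$. Moreover, $S$ vanishes wherever $S^\star$ does. In particular, the signed graph is recovered if all edge weights exceed $26\mu\eta$ in modulus.
\end{corollary}

Here $\|\cdot\|_1$ is the entrywise $\ell_1$-norm and $\|\cdot\|_*$ is the nuclear norm. The matrix $L^\star$ may be indefinite, as in the two-sided entropy relaxation of \citet{NG}.

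\subsection{Outline of the proof}\label{sec:outline}

We first represent the model with latent Gaussian variables to show that the regression design is non-degenerate. The proof then has five steps.
\begin{itemize}
\item[(1)] If the samples with large local field have weight zero, then \eqref{RM} is locally a regression with symmetric noise. Its error is symmetric and sub-Gaussian.
\item[(2)] The local fields are unknown, but the first stage finds such weights. Each round shrinks the mass of the offending samples by a constant factor.
\item[(3)] The estimate of row $i$ depends smoothly on the other variables.
\item[(4)] Functions with the properties from (1) and (3) are approximately orthogonal at every temperature.
\item[(5)] This bounds the covariance of a batch estimate, and averaging completes the proof.
\end{itemize}

\section{Discussion}

Up to logarithmic factors, the interaction matrix of an Ising model can be estimated in spectral norm from as few samples as a Gaussian precision matrix. Low temperature affects only the constants. The estimate determines all eigenvalues and all well-separated eigenspaces of $\Ts$. An error of $\varepsilon$ also determines the interaction energy of every configuration up to $\varepsilon d/2$, including configurations far from those seen in the data.

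Some gaps remain. We do not know whether the factor $\sqrt{\log d}$ in the spectral bound or the factor $\log^3d$ in the sample size can be removed. The constants are large, and the estimator needs to know $\beta$ and $B$. Our assumptions replace those of \citet{NG}, and we do not claim that they follow from them. Finally, our proof uses the random margins in an essential way. It does not decide whether plain pseudo-likelihood attains the same rate.

\section{Proof of the Consistency Theorem}\label{sec:proof}

\subsection{Preliminaries}

\paragraph{Constants.}
The letter $K$ denotes absolute constants, and $C_0$ denotes constants that depend only on $\beta$ and $\kappa$. The letter $C$ denotes numbers in $[1,e^{C_0B}]$, and $c$ denotes their reciprocals. All may change from line to line. By enlarging $C_1$, we may assume $n\ge Cd\log^3n$ for any such $C$. Hence every batch has size $N\ge Cd\log n$, and the batches of the first stage have size $N\ge CTd\log n$.

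A quantity is \emph{negligible} if, for any prescribed $r$, it is at most $n^{-r}$ once $T/\log n$ and then $C_1$ are large enough. Examples are $2^{-T}$ and $e^{-cN/d}$. Taking square roots and multiplying by fixed powers of $n$ preserve negligibility. We do so only a bounded number of times, so one value of $r$, depending on $\kappa$, suffices. An event is \emph{likely} if its complement has negligible probability.

\paragraph{Cited inequalities.}
Besides the inequalities of Hoeffding, Paley--Zygmund and Efron--Stein, and Gaussian concentration for Lipschitz functions, we use three results.
\begin{itemize}
\item[(VC)] For a class of sets of VC dimension $v$, with probability $1-\delta$ the empirical measure $\Prob_N$ of $N$ independent samples satisfies, for all sets $D$ in the class,
\[
\Prob(D)\le2\Prob_N(D)+K\big(v\log(2N)+\log(4/\delta)\big)/N.
\]
See \citet[Section 5.1]{BBL}. Our classes are bounded Boolean combinations of half-spaces in $\R^d$ and fixed sets, so $v\le Kd$.
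\item[(MB)] Let $Y_k$ be independent centered symmetric $d\times d$ matrices with $\|Y_k\|\le\epsilon$ and $\|\sum_k\E Y_k^2\|\le\epsilon$. Then $\Prob(\|\sum_kY_k\|>a)\le2d\,e^{-a^2/(3\epsilon)}$ for $0<a\le1$ \citep{Tropp}.
\item[(RA)] Let $Y_1,\dots,Y_J$ be i.i.d.\ symmetric $d\times d$ matrices with $\|\E Y_1^2\|\le s^2$. Let $\varphi(a)=\sign(a)\log(1+|a|+a^2/2)$ act on eigenvalues. For $u>0$ and $\lambda=s^{-1}\sqrt{2u/J}$, with probability at least $1-2de^{-u}$,
\[
\Big\|\frac1{J\lambda}\sum_{g=1}^J\varphi(\lambda Y_g)-\E Y_1\Big\|\le s\sqrt{2u/J}.
\]
See \citet[Theorem 3.1]{Minsker}.
\end{itemize}

\paragraph{Notation.}
Up to and including Step~3, the node $i$ is fixed and we use the notation of Section~\ref{sec:estimator}. A batch is an $N\times d$ matrix $X$. We write $Z=(z_1,\dots,z_N)$, which carries the same information as the columns of $X$ other than $i$. We abbreviate $\omega_k=\omega(z_k)$ and $\chi_k=\chi(z_k)$. Weight functions are determined by earlier batches, on which we always condition.

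\subsection{Curvature from latent Gaussian variables}

\begin{lemma}[small-ball bound]\label{lem:ball}
There are $A\le C_0B$ and $\rho\in[e^{-C_0B},1/3]$, depending only on $\beta$ and $B$, such that every unit vector $b$ satisfies
\[
\Prob\big(|m|\le A,\ |\ip{b,z}|\ge\rho\big)\ge\rho.
\]
\end{lemma}

\begin{proof}
Let $b_{-i}$ be $b$ without its $i$th entry. If $|b_i|\ge2\|b_{-i}\|_2$, then always $|\ip{b,z}|\ge\sqrt d\,|b_i|/2\ge1/3$. Since $\Prob(|m|\le2B)\ge1/2$, the claim holds in this case for any $A\ge2B$. Hence assume $\|b_{-i}\|_2^2\ge1/5$.

Put $W=(\Ts+\beta\Id)^{1/2}$ and $w=Wx+g$, where $g$ is an independent standard Gaussian vector. The pair $(x,w)$ has density \eqref{eq:latent} with $S=0$. Given $w$, the variables $x_j$ are therefore independent with fields
\[
H_j=h_j+(Ww)_j=m_j(x)+\beta x_j+(Wg)_j.
\]
We have $\E|H_j|\le B+2\beta$. Let $I=\{j\ne i:|H_j|\le8(B+2\beta)\}$, so that $\Prob(j\notin I)\le1/8$ for $j\neq i$. By Markov's inequality, each of the events
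\[
\sum_{j\in I}b_j^2\ge\frac1{10}\qquad\text{and}\qquad|\E[m\mid w]|\le4B
\]
has probability at least $3/4$.

Fix a $w$ for which both hold, and let $v=\sech^2(8(B+2\beta))$. Condition also on the variables outside $I$. Then $\ip{b,z}$ has variance at least $v/10$ and centered fourth moment at most $K$. Whatever its mean, the Paley--Zygmund inequality gives $\ip{b,z}^2\ge v/20$ with probability at least $\rho_1=v^2/K$. The same bound then holds given $w$ alone.

The rows of $\Ts$ have Euclidean norm at most $\beta$. Thus, by Hoeffding's inequality, given $w$ the probability that $|m|$ exceeds $A=4B+\beta\sqrt{2\log(4/\rho_1)}$ is at most $\rho_1/2$. The lemma follows with $\rho=\min\{\rho_1/4,\sqrt{v/20}\}$.
\end{proof}

\subsection{Step 1: Symmetry of the error}

Put $s=t-\Lambda-ym$ and $u=\ip{\theta-\ts,z}$. The loss of a sample is $\omega(z)\psi(s-yu)$. Given $z$, the pair $(y,s)$ has density
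\begin{equation}\label{eq:density}
\frac{e^{ym}}{2\cosh m}\,e^{-(s+\Lambda+ym)}=\frac{e^{-\Lambda-s}}{2\cosh m}
\qquad\text{on }\ s\ge-\Lambda-ym.
\end{equation}
The label cancels from the density and enters only through the support. This is the purpose of the exponential margins.

We use three terms.
\begin{itemize}
\item A sample is \emph{regular} if $|m|\le\Lambda-1$. Then the support in \eqref{eq:density} contains $[-1,\infty)$ for both labels. We split $\ell=\ell_0+\ell_1$ into the contributions of the regular and the irregular samples.
\item A weight function is \emph{admissible} if $\Prob(|m|\le A,\ \omega(z)\ne1)\le\rho/2$.
\item A sample is an \emph{anchor} if $|m|\le A$, $\omega(z)=1$, and $s\in[2,4]$. The loss of an anchor has second derivative $1$ for $|u|\le1$.
\end{itemize}
By \eqref{eq:density}, a sample with $|m|\le A$ and $\omega(z)=1$ is an anchor with conditional probability at least $e^{-\Lambda-A}/10$. Put $\gamma=\rho e^{-\Lambda-A}/160$.

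\begin{proposition}[symmetry]\label{prop:sym}
Let $\omega$ be admissible. There is a random vector $\Delta$, a function of the batch and the margins, with the following properties.
\begin{itemize}
\item[(a)] Given $Z$, the vectors $\Delta$ and $-\Delta$ have the same distribution. Moreover, for all unit vectors $b$ and all $a>0$,
\[
\Prob\big(|\ip{b,\Delta}|>a\mid Z\big)\le2e^{-cNa^2}.
\]
\item[(b)] The event $\mathcal E$ on which the following three statements hold is likely.
\begin{itemize}
\item[(i)] For every unit vector $b$, at least $3\gamma N$ anchors satisfy $|\ip{b,z_k}|\ge\rho$.
\item[(ii)] We have $\|\Delta\|_2\le1$, and $|\ip{\Delta,z_k}|\le1/4$ for all $k$.
\item[(iii)] The vector $\theta^0=\ts+\Delta$ is the unique minimizer of $\ell_0$ on $\R^d$.
\end{itemize}
\end{itemize}
\end{proposition}

\begin{proof}
\emph{A symmetric surrogate.} For regular samples, put $\xi_k=y_k\min\{(s_k+1)_+,8\}$. By \eqref{eq:density}, given $Z$ these variables are independent and symmetric. Their distributions are supported on $[-8,8]$ and dominate $c$ times Lebesgue measure there, so their quantile functions are $C$-Lipschitz. Hence we can realize $\xi$ as an odd $C$-Lipschitz function of a standard Gaussian vector.

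Define
\[
\Psi(\xi,u)=\psi(|\xi-u|-1)+\tfrac12(|u|-1)_+^2.
\]
This function is convex in $u$, and $\Psi(-\xi,-u)=\Psi(\xi,u)$. For $|u|\le1$, the difference $\Psi(\xi_k,u)-\psi(s_k-y_ku)$ does not depend on $u$. Indeed, for $s_k\le-1$ both terms vanish, for $-1<s_k\le7$ they are equal, and for $s_k>7$ both are affine with the same slope.

Let $I$ be the set of regular samples with $3\le|\xi_k|\le5$, that is, with $s_k\in[2,4]$. For $k\in I$, the function $\Psi(\xi_k,\cdot)$ is $1$-strongly convex on all of $\R$. Let $\mathcal G$ be the symmetric set of those $\xi$ for which
\[
\sum_{k\in I}\omega_kz_kz_k^\top\succeq\gamma\rho^2N\Id.
\]
For $\xi\in\mathcal G$, let $\Delta$ be the unique minimizer of $\sum_{k\text{ regular}}\omega_k\Psi(\xi_k,\ip{\Delta,z_k})$. Otherwise, let $\Delta=0$. Then $\Delta$ is an odd function of $\xi$, which proves the symmetry.

\emph{Concentration.} Take $\xi,\xi'\in\mathcal G$ with minimizers $\Delta,\Delta'$, and let $I$ refer to $\xi$. Write $\delta_k=\ip{\Delta'-\Delta,z_k}$ and $\epsilon_k=\xi'_k-\xi_k$. Between the two solutions, the derivative $\partial_u\Psi$ of sample $k$ changes by $a_k(\delta_k-\epsilon_k)+a'_k\delta_k$ for some $a_k,a'_k\in[0,1]$. Subtracting the two optimality conditions and pairing with $\Delta'-\Delta$ gives
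\[
\sum_k\omega_k(a_k+a'_k)\delta_k^2=\sum_k\omega_ka_k\epsilon_k\delta_k.
\]
By the Cauchy--Schwarz inequality, the left-hand side is at most $\|\epsilon\|_2^2$. The derivative $\partial_u\Psi$ is $1$-Lipschitz in $\xi$. Thus, for $k\in I$, strong convexity gives $|\delta_k|\le(a_k+a'_k)|\delta_k|+2|\epsilon_k|$. Squaring and summing yields
\[
\gamma\rho^2N\|\Delta'-\Delta\|_2^2\le\sum_{k\in I}\omega_k\delta_k^2\le12\|\epsilon\|_2^2.
\]
So $\ip{b,\Delta}$ is odd and $C/\sqrt N$-Lipschitz on $\mathcal G$. Extend it to all $\xi$ with the same Lipschitz constant, and take the odd part of the extension. The resulting function has mean zero and agrees with $\ip{b,\Delta}$ on $\mathcal G$. Gaussian concentration now proves (a), since $\Delta=0$ outside $\mathcal G$.

\emph{The event $\mathcal E$.} By Lemma~\ref{lem:ball} and admissibility, a sample is an anchor with $|\ip{b,z}|\ge\rho$ with probability at least $8\gamma$. Hence (i) is likely by (VC), and it implies $\xi\in\m�athcal G$. Statement (ii) is likely by (a), applied to the coordinate directions and to the directions of the $z_k$. Under (i) and (ii), the convex function $\ell_0$ agrees near $\theta^0$ with the strongly convex surrogate, up to a constant. This gives (iii).
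\end{proof}

\begin{lemma}[stability]\label{lem:stab}
Suppose that (i) holds and that $|\ip{\hat\theta-\ts,z_k}|\le1/2$ for all but at most $\gamma N$ anchors. Let $\hat\theta'$ solve \eqref{RM} after an arbitrary change of one sample and its margin. Then $\|\hat\theta'-\hat\theta\|_2\le C\sqrt d/N$. In particular, $|\ip{\hat\theta'-\hat\theta,z}|\le1/2$ for all $z$.
\end{lemma}

\begin{proof}
Within distance $r_0=(8d)^{-1/2}$ of $\hat\theta$, the non-exceptional anchors satisfy $|u_k|\le1$. Hence $\nabla^2\ell\succeq cN\Id$ there. Let $\ell'$ be the new objective. The function $\ell-\ell'$ is $10\sqrt{2d}$-Lipschitz, and $\ell'(\theta)\le\ell'(\hat\theta)$ on the segment from $\hat\theta$ to $\hat\theta'$. Every $\theta$ on this segment within distance $r_0$ of $\hat\theta$ therefore satisfies
\[
cN\|\theta-\hat\theta\|_2^2\le\ell(\theta)-\ell(\hat\theta)\le10\sqrt{2d}\,\|\theta-\hat\theta\|_2.
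\]
Thus $\|\theta-\hat\theta\|_2\le C\sqrt d/N<r_0$, and so the bound holds on the whole segment.
\end{proof}

\subsection{Step 2: Removing the irregular samples}

Consider one round of the first stage, with a $\{0,1\}$-valued weight function $\omega$ and its update $\omega^+$ from \eqref{eq:update}. With respect to a fresh sample, define
\begin{gather*}
q=\Prob(\omega=1,\text{ irregular}),\qquad q^+=\Prob(\omega^+=1,\text{ irregular}),\\
q^-=\Prob(|m|\le A,\ \omega=1,\ \omega^+=0).
\end{gather*}
Thus $q^+$ is the harmful mass that remains, and $q^-$ is the useful mass that is lost. Both depend on the batch.

\begin{lemma}[one round]\label{lem:round}
Let $\omega$ be admissible. Then $\E q^+\le q/8$ up to a negligible term, and it is likely that
\[
q^++q^-\le\frac{\rho q}8+\frac{Cd\log n}{N}.
\]
\end{lemma}

\begin{proof}
\emph{Irregular samples have small loss near $\ts$.} Let $V=\sum_{k\text{ irregular}}\omega_k\psi(s_k+1)$. For irregular $z$, Equation~\eqref{eq:density} and the bound $\psi(a)\le5a_+$ give
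\[
\E\big[e^{\psi(s+1)/10}-1\mid z\big]\le\frac{e^{1-\Lambda}}{\cosh m}\int_0^\infty(e^{a/2}-1)e^{-a}\,da\le15e^{-2\Lambda}.
\]
Hence $\E e^{V/10}\le\exp(15e^{-2\Lambda}Nq)$. It follows that $\E V\le150e^{-2\Lambda}Nq$, and that the event
\begin{equation}\label{eq:V}
V\le150e^{-2\Lambda}Nq+C\log n
\end{equation}
is likely. By the choice of $\Lambda$, this event implies $32V\le\gamma N$.

\emph{Counting mistakes in the batch.} Suppose that $\mathcal E$ and \eqref{eq:V} hold. Since $\theta^0$ is feasible,
\begin{equation}\label{eq:compare}
\big(\ell_0(\hat\theta)-\ell_0(\theta^0)\big)+\ell_1(\hat\theta)\le\ell_1(\theta^0)\le V.
\end{equation}
For $a\in\{1/2,1\}$, let $D_a(\theta)$ be the set of triples $(z,y,t)$ of one of two kinds:
\begin{itemize}
\item anchors with $|\ip{\theta-\ts,z}|>a$;
\item irregular samples with $\omega(z)=1$, $|\ip{\theta,z}|\le A+2-a$, and $t\ge\Lambda+A+4$.
\end{itemize}
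Because $\nabla\ell_0(\theta^0)=0$, the first bracket in \eqref{eq:compare} is a sum of non-negative Bregman divergences, one for each regular sample. By (ii), an anchor in $D_{1/2}(\hat\theta)$ contributes at least $\frac12(\frac14)^2=\frac1{32}$. An irregular sample in $D_{1/2}(\hat\theta)$ contributes at least $\psi(5/2)\ge1$ to $\ell_1(\hat\theta)$. Therefore
\begin{equation}\label{eq:count}
\Prob_N\big(D_{1/2}(\hat\theta)\big)\le32V/N.
\end{equation}
In particular, Lemma~\ref{lem:stab} applies.

\emph{Passing to fresh samples.} The definitions give
\[
q^++q^-\le e^{\Lambda+A+4}\,\Prob\big(D_1(\hat\theta)\big).
\]
Since $D_1\subseteq D_{1/2}$, the second claim follows from (VC), \eqref{eq:count} and \eqref{eq:V}. The coefficient of $q$ is $64\cdot150\,e^{4+A-\Lambda}\le\rho/8$.

For the first claim, let $\hat\theta^{(k)}$ be the solution after the $k$th triple is replaced by an independent copy. It has the distribution of $\hat\theta$ and is independent of the $k$th triple. On the likely event above, Lemma~\ref{lem:stab} gives $D_1(\hat\theta^{(k)})\subseteq D_{1/2}(\hat\theta)$. Hence, up to a negligible term,
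\[
\E\,\Prob\big(D_1(\hat\theta)\big)=\frac1N\sum_k\Prob\big((z_k,y_k,t_k)\in D_1(\hat\theta^{(k)})\big)\le\frac{32\,\E V}N.
\]
The bound on $\E V$ finishes the proof.
\end{proof}

Call $\tilde\theta$ \emph{accurate} if the probability that a fresh $z$ satisfies $|\ip{\tilde\theta-\ts,z}|>1$ is negligible.

\begin{proposition}[first stage]\label{prop:pilot}
It is likely that $\tilde\theta$ is accurate.
\end{proposition}

\begin{proof}
Index the rounds by $g=1,\dots,T$. The initial weight function is admissible, $q_1\le1$, and $q_{g+1}=q_g^+$. In the first stage, $Cd\log n/N\le\rho/(8T)$. Suppose that the likely bound of Lemma~\ref{lem:round} has held in all rounds so far. Then the sum $\Sigma$ of $q_g^++q_g^-$ over these rounds satisfies
\[
\Sigma\le\frac\rho8(1+\Sigma)+\frac\rho8,
\]
so $\Sigma\le\rho/2$. Thus the next weight function is admissible. By induction, it is likely that all of them are.

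The first claim of Lemma~\ref{lem:round} now shows that $\E q_T\le8^{1-T}$ up to a negligible term. So it is likely that no irregular sample in the last batch has positive weight. In that case $\ell=\ell_0$, and $\tilde\theta=\ts+\Delta$ on $\mathcal E$. By Proposition~\ref{prop:sym}(a), a fresh $z$ satisfies $|\ip{\Delta,z}|>1$ with probability at most $2e^{-cN/d}$, jointly over $\Delta$ and $z$. Markov's inequality gives the claim.
\end{proof}

\subsection{Step 3: Influence of the other variables}

We turn to a batch of the second stage. Let $\hat\theta^{[kj]}$ be the solution after the entry $X_{kj}$ is resampled from its conditional distribution given all other entries. The margins are kept fixed.

\begin{proposition}[one row]\label{prop:row}
Fix an accurate $\tilde\theta$, and let $\omega$ be given by \eqref{eq:weight}. Then $\omega$ is admissible, and $\E\|\hat\theta-\ts-\Delta\|_2^2$ is negligible. Moreover, every unit vector $b$ satisfies
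\[
\sum_{k=1}^N\sum_{j\ne i}\E\,\ip{b,\hat\theta^{[kj]}-\hat\theta}^2\le\frac CN.
\]
\end{proposition}

\begin{proof}
Outside a negligible set of vectors $z$, the bound $|m|\le A$ implies $\omega=1$, and $\omega>0$ implies $|m|\le A+3\le\Lambda-1$. Hence $\omega$ is admissible, and it is likely that $\ell=\ell_0$ and $\hat\theta=\ts+\Delta$. Since $\hat\theta$ is bounded and $\Delta$ is sub-Gaussian, $\E\|\hat\theta-\ts-\Delta\|_2^2$ is negligible.

\emph{The Hessian.} Put
\[
G=N\Id+\sum_k\omega_kz_kz_k^\top,\qquad G_0=\sum_{k:\,s_k\in[2,4]}\omega_kz_kz_k^\top.
\]
Condition on a $Z$ for which all samples of positive weight are regular. Each of them enters $G_0$ independently with probability at least some $c_0\ge c$, by \eqref{eq:density}. The matrices $\omega_kG^{-1/2}z_kz_k^\top G^{-1/2}$ have norm at most $2d/N$, and their sum is at most $\Id$. So (MB) makes it likely that
\[
G_0\succeq c_0(G-N\Id)-\tfrac12c_0G.
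\]
On $\mathcal E$ we also have $G_0\succeq cN\Id$. Together, these bounds give $G_0\succeq cG$.

Let $\mathcal F$ be the likely event that this bound, $\mathcal E$, and $\ell=\ell_0$ all hold. On $\mathcal F$, statement (ii) gives
\begin{equation}\label{eq:hess}
\nabla^2\ell(\theta)\succeq G_0\succeq cG\qquad\text{whenever }\ \|\theta-\hat\theta\|_2\le(8d)^{-1/2}.
\end{equation}

\emph{Single flips.} Fix an outcome in $\mathcal F$. Consider the pairs $(k,j)$ with $j\ne i$ for which flipping $X_{kj}$ does not increase $\chi_k$. Let $\ell'$ be the objective after such a flip, and let $\hat\theta+\delta^{kj}$ be the new solution. Lemma~\ref{lem:stab} gives $\|\delta^{kj}\|_2\le C\sqrt d/N$. Both solutions lie in the interior of the feasible ball. Hence
\[
g^{kj}:=\nabla\ell(\hat\theta+\delta^{kj})=\nabla(\ell-\ell')(\hat\theta+\delta^{kj})
\]
has norm at most $10\sqrt{2d}$. With \eqref{eq:hess}, this yields
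\begin{equation}\label{eq:column}
(\delta^{kj})^\top G\,\delta^{kj}\le C\ip{\delta^{kj},g^{kj}}\le Cd/N.
\end{equation}

Only sample $k$ contributes to $\ell-\ell'$. The flip changes $z_k$ by $\pm2e_j$. It changes the argument of $\psi$ by $2|\hat\theta_j+\delta^{kj}_j|$ in modulus. It changes $\omega_k=\chi_k^2$ by at most $4\chi_k|\tilde\theta_j|$, because $\chi_k$ does not increase. Therefore
\[
g^{kj}=\alpha_{kj}\chi_kz_k+\alpha'_{kj}e_j,\qquad
|\alpha_{kj}|\le20|\tilde\theta_j|+2|\hat\theta_j|+C\sqrt d/N,\qquad|\alpha'_{kj}|\le10.
\]
Since $\sum_j\alpha_{kj}^2\le C$ for every $k$, we obtain
\begin{equation}\label{eq:gg}
\sum_{k,j}g^{kj}(g^{kj})^\top\preceq CG.
\end{equation}

\emph{All flips together.} Let $H=\nabla^2\ell(\hat\theta)$. As $\psi''$ is $1$-Lipschitz, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
H\delta^{kj}=g^{kj}-\sum_{l=1}^NQ_{l,kj}\,\chi_lz_l,\qquad|Q_{l,kj}|\le\chi_l\ip{\delta^{kj},z_l}^2.
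\end{equation}
Let $\Gamma$ be the spectral norm of the matrix with columns $\delta^{kj}$. For unit vectors $v$ and $v'$, the Cauchy--Schwarz inequality and \eqref{eq:column} give
\[
(v^\top Qv')^2\le\Big(\sum_lv_l^2\sum_{k,j}\ip{\delta^{kj},z_l}^2\Big)
\Big(\sum_{k,j}(v'_{kj})^2\sum_l\omega_l\ip{\delta^{kj},z_l}^2\Big)
\le2d\,\Gamma^2\cdot\frac{Cd}N.
\]
Moreover, \eqref{eq:hess} implies $H^{-1}GH^{-1}\preceq CH^{-1}\preceq(C/N)\Id$. Multiply \eqref{eq:taylor} by $H^{-1}$, and use \eqref{eq:gg} together with $\sum_l\chi_l^2z_lz_l^\top\preceq G$. This gives
\[
\Gamma\le\frac C{\sqrt N}\big(1+\|Q\|\big)\le\frac C{\sqrt N}+\frac{Cd}N\,\Gamma.
\]
Since $Cd/N\le1/2$, we conclude that $\Gamma^2\le C/N$ on $\mathcal F$.

Finally, the batch and its resampled version form an exchangeable pair. Restricting each expectation in the proposition to the event that $\chi_k$ does not increase thus loses at most a factor of $2$. The restricted sum is at most $\Gamma^2$ on $\mathcal F$, and at most $4R^2Nd$ otherwise. This proves the claim.
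\end{proof}

\subsection{Step 4: Approximate orthogonality of the rows}

Let $\E_j$, $\Var_j$ and $\Cov_j$ refer to conditioning on all columns of $X$ except column $j$. The next result uses only Assumption~\ref{a:spec}.

\begin{proposition}[approximate orthogonality]\label{prop:orth}
Let $f_1,\dots,f_d$ be real functions of $X$ with $\E_if_i=0$ for all $i$. Then
\[
\E\Big(\sum_if_i\Big)^2\le K\beta^2\sum_i\E f_i^2+K\sum_{i\ne j}\E(f_i-\E_jf_i)^2.
\]
\end{proposition}

\begin{proof}
Put $a_i^2=\E f_i^2$ and $b_{ij}^2=\E(f_i-\E_jf_i)^2$. Given the other columns, the entries of column $i$ are independent with variance at most one. By Bessel's inequality, every function $f$ thus satisfies
\begin{equation}\label{eq:bessel}
\sum_k\Cov_i(f,X_{ki})^2\le\E_if^2.
\end{equation}
Define $v_i\in\R^N$ by $v_{ik}=\Cov_i(f_i,X_{ki})$. Then $\E\|v_i\|_2^2\le a_i^2$. For $i\ne j$ and $\tau=\Ts_{ij}$, we claim that
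\begin{equation}\label{eq:pair}
\big|\E f_if_j+\tau\,\E\ip{v_i,v_j}\big|\le b_{ij}b_{ji}+K\big(\tau^2a_ia_j+|\tau|a_ib_{ji}+|\tau|a_jb_{ij}\big).
\end{equation}

This claim implies the proposition. The leading terms form a quadratic form in $\Ts$, so
\[
\Big|\sum_{i,j}\Ts_{ij}\,\E\ip{v_i,v_j}\Big|\le\beta\sum_ia_i^2.
\]
The right-hand sides of \eqref{eq:pair} are summed using $2ab\le a^2+b^2$ and $\sum_j(\Ts_{ij})^2\le\beta^2$.

To prove \eqref{eq:pair}, put $\phi=\E_jf_i$ and $\phi'=\E_if_j$. The hypothesis gives $\E f_i\phi'=\E\phi f_j=0$. Hence
\[
\E f_if_j=\E(f_i-\phi)(f_j-\phi')-\E\phi\phi'.
\]
The first term is at most $b_{ij}b_{ji}$ in modulus. It remains to compare $\E\phi\phi'$ with $\tau\E\ip{v_i,v_j}$. If $|\tau|>1/8$, then both are at most $64\tau^2a_ia_j$ in modulus. So assume $|\tau|\le1/8$. All implicit constants below are absolute.

\emph{Two columns.} Let $\bar\E$ condition on all columns except $i$ and $j$. Under $\bar\E$, the pairs $(X_{ki},X_{kj})$ are independent over $k$. Let $\sigma_k,\sigma'_k$ be the standard deviations of the two entries, $\zeta_k,\zeta'_k$ their standardized versions, and $r_k$ their correlation. Then
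\begin{equation}\label{eq:two}
\Var_i(X_{ki})=\sigma_k^2\,(1+O(\tau)),\qquad
r_k=\tau\sigma_k\sigma'_k\,(1+O(\tau)),\qquad|r_k|\le2|\tau|.
\end{equation}
Indeed, $\E_iX_{ki}=\tanh(a+\tau X_{kj})$ for a number $a$ that is fixed under $\bar\E$. Consider $\Var_i(X_{ki})$, the variance $\sigma_k^2$, and the difference quotient $(\tanh(a+\tau)-\tanh(a-\tau))/(2\tau)$. All three are values of $\sech^2$ on $[a-|\tau|,a+|\tau|]$, so their ratios are at most $e^{4|\tau|}$. The covariance of the pair is $\tau(\sigma'_k)^2$ times the difference quotient. This proves \eqref{eq:two}.

Under $\bar\E$, the function $\phi$ is centered and depends only on column $i$. Likewise, $\phi'$ is centered and depends only on column $j$. Expand them in the orthonormal product bases,
\[
\phi=\sum_{I\ne\emptyset}\hat\phi_I\prod_{k\in I}\zeta_k,\qquad
\phi'=\sum_{I\ne\emptyset}\hat\phi'_I\prod_{k\in I}\zeta'_k.
\]
Put $\bar v_k=\sigma_k\hat\phi_{\{k\}}$ and $\bar v'_k=\sigma'_k\hat\phi'_{\{k\}}$. Then $\E\|\bar v\|_2^2\le a_i^2$ and $\E\|\bar v'\|_2^2\le a_j^2$. By \eqref{eq:two},
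\begin{equation}\label{eq:fourier}
\E\phi\phi'=\E\sum_I\hat\phi_I\hat\phi'_I\prod_{k\in I}r_k=\tau\,\E\ip{\bar v,\bar v'}+O(\tau^2a_ia_j).
\end{equation}

\emph{Replacing $\bar v$ by $v_i$.} Since $X_{lj}$ is binary, we have $\E_i\zeta_l=r_l\zeta'_l$. Therefore
\[
\Cov_i(\phi,X_{ki})=\frac{\Var_i(X_{ki})}{\sigma_k}\sum_{I\ni k}\hat\phi_I\prod_{l\in I\setminus\{k\}}r_l\zeta'_l.
\]
The term with $I=\{k\}$ equals $\bar v_k(1+O(\tau))$. The prefactor is bounded, and the products of the $\zeta'_l$ are orthonormal. Hence
\[
\bar\E\sum_k\big(\Cov_i(\phi,X_{ki})-\bar v_k\big)^2
\le K\tau^2\|\bar v\|_2^2+K\sum_{|I|\ge2}|I|\,(2\tau)^{2|I|-2}\hat\phi_I^2
\le K\tau^2\,\bar\E\phi^2.
\]
Applying \eqref{eq:bessel} to $f_i-\phi$, we obtain $\E\|v_i-\bar v\|_2^2\le K(b_{ij}^2+\tau^2a_i^2)$. Symmetrically, $\E\|v_j-\bar v'\|_2^2\le K(b_{ji}^2+\tau^2a_j^2)$. Inserting these bounds into \eqref{eq:fourier} proves \eqref{eq:pair}.
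\end{proof}

\subsection{Step 5: Averaging and completion of the proof}\label{sec:complete}

\begin{proposition}[one batch]\label{prop:batch}
Condition on an outcome of the first stage that is accurate for all nodes. Let $\Theta$ be a batch estimate. Then $\|\E\Theta-\Ts\|_F$ is negligible, and every matrix $M$ satisfies
\[
\E\,\ip{M,\Theta-\Ts}^2\le C\|M\|_F^2/N.
\]
\end{proposition}

\begin{proof}
We may assume that $\|M\|_F=1$ and that $M$ is symmetric with zero diagonal. Let $M_i$ be its rows. Indexing the objects of Steps 1 and 3 by the node, we have
\[
\ip{M,\Theta-\Ts}=\sum_i\ip{M_i,\hat\theta_i-\ts_i}.
\]
By Proposition~\ref{prop:row}, replacing $\hat\theta_i-\ts_i$ by $\Delta_i$ causes a negligible error in mean square. Since $\E\Delta_i=0$, the claim about the bias follows.

Put $f_i=\E[\ip{M_i,\Delta_i}\mid X]$, which averages over the margins of node $i$. Proposition~\ref{prop:sym}(a) gives
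\[
\E_if_i=0,\qquad\E f_i^2\le\E\ip{M_i,\Delta_i}^2\le C\|M_i\|_2^2/N.
\]
Given the other columns, the entries of column $j$ are independent. The Efron--Stein inequality, Jensen's inequality, and Proposition~\ref{prop:row} thus give, up to a negligible term,
\[
\sum_{j\ne i}\E(f_i-\E_jf_i)^2\le\sum_k\sum_{j\ne i}\E\,\ip{M_i,\hat\theta_i^{[kj]}-\hat\theta_i}^2\le C\|M_i\|_2^2/N.
\]
Now Proposition~\ref{prop:orth} yields $\E(\sum_if_i)^2\le C/N$.

Given $X$, the remainders $\ip{M_i,\Delta_i}-f_i$ are independent and centered, because different nodes use independent margins. Their sum has second moment at most $C/N$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:pilot} and a union bound, it is likely that the first stage is accurate for all nodes. Condition on such an outcome. The $2T^2$ batch estimates $\Theta_g$ are then i.i.d., and their mean $\Theta^\circ$ is at negligible distance from $\Ts$. Their batch size satisfies $NT^2\ge n/8$.

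a) By Proposition~\ref{prop:batch}, the variable $\ip{M,\bar\Theta}$ has variance at most $C\|M\|_F^2/n$. The bias contributes a negligible multiple of $\|M\|_F^2$. So does the event that the first stage fails, since always $\|\bar\Theta-\Ts\|_F\le2R\sqrt d$.

b) For a unit vector $v$, sum Proposition~\ref{prop:batch} over $M=e_jv^\top$, $j=1,\dots,d$. This gives
\[
\|\E(\Theta_g-\Theta^\circ)^2\|\le\sigma^2:=Cd/N.
\]
Suppose that we have a symmetric $\Theta'$ with $\|\Theta'-\Theta^\circ\|\le r$. Take $J$ unused batches, and apply (RA) to $Y_g=\Theta_g-\Theta'$ with $s=\sigma+r$. With probability at least $1-2de^{-u}$, the update
\[
\Theta''=\Theta'+\frac1{J\lambda}\sum_g\varphi(\lambda Y_g)
\qquad\text{satisfies}\qquad
\|\Theta''-\Theta^\circ\|\le(\sigma+r)\sqrt{2u/J}.
\]

Start from $\Theta'=0$ and $r=2\beta$. Perform $T$ updates with $J=T$ and $u=T/8$. Each replaces $r$ by $(\sigma+r)/2$, so it is likely that we end with $r\le2\sigma$. Perform one last update with the remaining $J=T^2$ batches and $u=(\kappa+5)\log d$. Except with probability $2d^{-\kappa-4}$, its error is at most
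\[
3\sigma\sqrt{2u}/T\le C\sqrt{d\log d/n}.
\]

Apply the same procedure to each entry, regarded as a $1\times1$ matrix with $\sigma^2=C/N$. This gives a second estimate with entrywise error at most $C\sqrt{\log d/n}$, except with probability $2d^{-\kappa-3}$ plus a negligible term.

With probability at least $1-d^{-\kappa}$, the matrix $\Ts$ therefore lies both in a spectral norm ball around the first estimate and in a maximum norm ball around the second, with radii of the stated orders. Let $\hat\Theta$ be any symmetric matrix with zero diagonal in the intersection of these two convex sets, or zero if there is none. The triangle inequality completes the proof.
\end{proof}

\appendix

\section{Recovering the Sparse and Low-Rank Components}

We prove Corollary~\ref{cor:SL} on the event of Theorem~\ref{thm:main}b). The argument is deterministic and of the kind used by \citet{HKZ}. The error $E=\hat\Theta-\Ts$ satisfies $\|E\|\le\eta$ and $\|E\|_\infty\le\mu\eta$.

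A pair $(S,L)$ is a minimizer if and only if two conditions hold. First, $L$ arises from $\hat\Theta-S$ by soft-thresholding the eigenvalues at $3\eta$. Second, $S$ arises from $\hat\Theta-L$ by soft-thresholding the entries at $13\mu\eta$. Let $F$ be the composition of these two maps. Let $\mathcal K$ be the set of symmetric matrices $S$ that vanish wherever $S^\star$ does and satisfy $\|S-S^\star\|_\infty\le26\mu\eta$.

For $S\in\mathcal K$ we have $\|S-S^\star\|\le26D\mu\eta\le\eta$, and hence $\|\hat\Theta-S-L^\star\|\le2\eta$. By Weyl's inequality, the corresponding $L$ has the same rank as $L^\star$. It also satisfies $\|L-L^\star\|\le5\eta$.

Write $L$ in blocks with respect to the column space of $L^\star$ and its orthogonal complement. The block $L_{11}$ has smallest singular value at least $25\eta/\mu$. Equality of the ranks forces $L_{22}=L_{21}L_{11}^{-1}L_{12}$, so $\|L_{22}\|\le\mu\eta$. Let $P$ project onto the column space of $L^\star$, and put $U=L-L^\star$. The decomposition
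\[
U=PU+(\Id-P)UP+(\Id-P)U(\Id-P)
\]
gives $\|U\|_\infty\le5\mu\eta+5\mu\eta+\mu\eta$. Therefore
\[
\|\hat\Theta-L-S^\star\|_\infty\le12\mu\eta,\qquad F(S)\in\mathcal K,\qquad\|F(S)-S^\star\|_\infty\le25\mu\eta.
\]

By Brouwer's theorem, $F$ has a fixed point in $\mathcal K$, and this gives a minimizer. All minimizers share the residual $\hat\Theta-S-L$. Outside the support of $S^\star$, its entries are smaller than $13\mu\eta$ in modulus. So every minimizing $S$ vanishes there. The set of minimizers is convex, and it contains no point with $25\mu\eta<\|S-S^\star\|_\infty\le26\mu\eta$. Hence every minimizing $S$ lies in $\mathcal K$, and the corollary follows. \qed

\section{Examples and a Lower Bound}\label{app:examples}

\paragraph{Spin glasses and associative memories.}
Let $h=0$, and fix an inverse temperature $b>0$. In the Sherrington--Kirkpatrick model, the entries $\Ts_{ij}$ with $i<j$ are independent $\mathcal N(0,b^2/d)$ variables. In the Hopfield model, $\Ts$ is the off-diagonal part of $(b/d)\,\Xi^\top\Xi$, where $\Xi\in\{-1,1\}^{l\times d}$ is uniform and $l\le d$. Standard random matrix bounds give $\|\Ts\|\le Kb$ and $\|\Xi\|\le K\sqrt d$ with probability $1-o(1)$.

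For the local fields we use a cavity argument, compare \citet{CK}. Let $\E'$ be the expectation in the model with node $i$ removed. The marginal distribution of the other variables is this model reweighted by $\cosh m_i\ge1$. Hence, for $a>0$,
\[
\E e^{a|m_i|}\le\E'e^{(a+1)|m_i|}.
\]
Fix the reduced model and $x$. Then $m_i(x)$ is sub-Gaussian in the disorder of node $i$, with variance proxy $Kb^2$. In the Hopfield case this holds whenever $\Xi$ without its $i$th column has norm at most $K\sqrt d$. So the disorder average of the right-hand side is at most $2\exp(Kb^2(a+1)^2)$.

By Markov's inequality and a union bound, with probability $1-o(1)$ no node exceeds this bound by more than a factor $d^2$. Jensen's inequality with $a=\sqrt{\log d}$ then gives $\max_i\E|m_i|=O(\sqrt{\log d})$.

\paragraph{Lower bound.}
Let $n\ge d$, $h=0$, and $\tau=1/(4\sqrt n)$. Consider star graphs with independent uniform weights $\Ts_{1j}\in\{-\tau,\tau\}$ for $j\ge2$. These models satisfy both assumptions with $\beta=B=1$.

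The products $x_1x_j$ are independent signs with means $\tanh\Ts_{1j}$, and they are independent of $x_1$. Changing the sign of one weight changes the distribution of $n$ samples by a Kullback--Leibler divergence of $2n\tau\tanh\tau\le1/8$. By Pinsker's inequality, any estimator $\Theta'$ misses each sign with probability at least $3/8$. Averaged over the weights, this gives
\[
\E(\Theta'_{1j}-\Ts_{1j})^2\ge\frac3{128n}\qquad\text{and}\qquad
\E\|\Theta'-\Ts\|^2\ge\frac{3(d-1)}{128n}.
\]
Thus Theorem~\ref{thm:main}a) has the optimal order, and the spectral bound in Theorem~\ref{thm:main}b) is within a factor of order $\sqrt{\log d}$ of the optimal rate.

\end{document}
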